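# A SHORT PROOF OF THE GUO–LABATE SPARSITY THEOREM FOR SHEARLETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Guo and Labate on band-limited shearlets. If $f$ is supported in the unit square and is $C^2$ apart from a jump along a star-shaped $C^2$ curve, then its $N$-th largest shearlet coefficient is $O(N^{-3/2}(\log N)^{3/2})$. Consequently, the reconstruction $f_N^S$ from the $N$ largest coefficients of the complete system, by means of a dual system, obeys
$$\|f-f_N^S\|_2^2\le C\,N^{-2}(\log N)^3 .$$
The proof consists of a pointwise estimate, a count of lattice points and Plancherel's identity. The constants depend on the curve only through a bound for the second derivative of its radius function and a positive lower bound for that function. The lower bound is implicit in the original theorem, and we show that the uniform coefficient estimate fails without it.

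**Key words.** cartoon-like functions, nonlinear approximation, shearlets, sparse representation

**AMS subject classifications.** 42C15, 42C40

## 1. Introduction

A representation is efficient for a class of data when a few of its coefficients describe each member of the class accurately. For images, the usual test class consists of functions that are $C^2$ on either side of a $C^2$ edge. With $N$ terms, wavelets approximate such functions with squared error of order $N^{-1}$, whereas the benchmark is $N^{-2}$ [3]. Candès and Donoho [1] reached $N^{-2}(\log N)^3$ with curvelets, and Guo and Labate [6] obtained the same rate with band-limited shearlets.

The proofs we know of are of three kinds.

- The arguments of [1, 4, 6] cut the function into fragments at every scale and study the Fourier transform of an edge fragment, and its derivatives, along radial lines. This is the hardest step. It is carried out in [1] with the Radon transform and quoted in [6].
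- Transfer principles [5, 7] pass from one system to another through almost orthogonality. They need the theorem for one system as an input.
- Kutyniok and Lim [9] (see also [8]) work in the space domain with compactly supported shearlets. They use the compact support to single out the elements that meet the edge, write the edge locally as a graph, and treat different ranges of slopes separately.

The purpose of this paper is to prove the theorem of [6] directly, without fragments, Radon transforms, local graphs or transfer. The closest earlier argument is that of [9]. Replacing the edge by a tangent line, the resulting cubic decay in the shear parameter, and counting shears and translations along short arcs are all found there. The tangent line comparison also appears in the work of Do and Vetterli [2]. The $L^2$ treatment of the smooth part and the final summation over scales are as in [1, 6].

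The simplification comes from three devices, which we have not seen used for this problem.

1. From each coefficient we subtract the value it would have if the edge were absent. This replaces the partition of unity.
2. We take the tangent at the point of the edge that is nearest to the shearlet *in the shearlet's own metric*. This takes care of the tails.
3. We measure misalignment by how much the shearlet's matrix stretches that tangent. A single inequality, (2.3) below, then covers all scales and orientations.

### 1.1. Notation

Points $x$ are column vectors, frequencies $\xi$ are row vectors, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}\,dx$. We write $\chi_\Omega$ for an indicator function, $\triangle$ for symmetric difference, and $\|g\|_{C^2}=\sum_{|\alpha|\le2}\|D^\alpha g\|_\infty$. A family $\{\sigma_\nu\}$ is *Bessel* if $\sum|\langle f,\sigma_\nu\rangle|^2\le C\|f\|_2^2$ for all $f$, or equivalently if $\|\sum c_\nu\sigma_\nu\|_2^2\le C\sum|c_\nu|^2$ for all $(c_\nu)$. Constants $C$ depend only on the generating functions and on the parameters $A,\rho_1,\kappa$ introduced below.

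### 1.2. Shearlets

Let $\psi$ satisfy
$$\hat\psi\in C^\infty(\mathbb R^2),\qquad \operatorname{supp}\hat\psi\subset W=\{\xi:\ \tfrac1{16}\le|\xi_1|\le\tfrac12,\ |\xi_2|\le|\xi_1|\}. \tag{1.1}$$
For $j\ge0$ we always write $R=2^j$. Let $M_j$ be the set of integer indices $\mu=(j,\ell,k)$ with $|\ell|\le R$ and $k\in\mathbb Z^2$, and let $M=\bigcup_jM_j$. The **shearlets** are
$$\psi_\mu(x)=R^{3/2}\psi(Tx-k),\qquad T=T_{j,\ell}=\begin{pmatrix}1&\ell\\0&1\end{pmatrix}\begin{pmatrix}4^j&0\\0&2^j\end{pmatrix}=\begin{pmatrix}R^2&\ell R\\0&R\end{pmatrix}.$$
The **center** of $\psi_\mu$ is $x_\mu=T^{-1}k$. Inspection of the entries gives
$$\det T=R^3,\qquad \|T\|\le2R^2,\qquad\|T^{-1}\|\le2/R. \tag{1.2}$$
Since $W\subset[-\frac12,\frac12]^2$, expansion in Fourier series on $[-\frac12,\frac12]^2\,T$ shows that, for $f\in L^2$,
$$\sum_k\langle f,\psi_{j,\ell,k}\rangle\,\hat\psi_{j,\ell,k}(\xi)=|\hat\psi(\xi T^{-1})|^2\hat f(\xi),\qquad
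\sum_k|\langle f,\psi_{j,\ell,k}\rangle|^2=\int|\hat\psi(\xi T^{-1})|^2|\hat f(\xi)|^2\,d\xi. \tag{1.3}$$
Moreover,
$$\xi T^{-1}\in W\quad\Longrightarrow\quad R^2/16\le|\xi_1|\le R^2/2\ \text{ and }\ |R\,\xi_2/\xi_1-\ell|\le1. \tag{1.4}$$
A given $\xi$ satisfies this for at most two scales, and for at most three shears at each scale. Hence $\{\psi_\mu\}$ is Bessel.

For reconstruction we also assume that
$$\sum_{j\ge0}\sum_{|\ell|\le2^j}|\hat\psi(\xi T_{j,\ell}^{-1})|^2=1\quad\text{on }\ \mathcal D=\{|\xi_1|\ge\tfrac18,\ |\xi_2|\le|\xi_1|\}. \tag{1.5}$$
The generators of [6] are constructed so as to satisfy (1.1) and (1.5). Fix $\varphi$ with $\hat\varphi$ smooth, supported in $[-\frac12,\frac12]^2$ and equal to $1$ on $[-\frac18,\frac18]^2$. The **complete system** $\{\sigma_\nu\}$ consists of three families: the functions $\psi_\mu(x_1,x_2)$, their mirror images $\psi_\mu(x_2,x_1)$, and the translates $\varphi(x-k)$.

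Let $P_\nu$ be the projection onto the frequencies in $\mathcal D$, in its mirror image, or in $[-\frac18,\frac18]^2$, according to the family of $\sigma_\nu$. These three regions tile the plane. So (1.5), (1.3) and the analogue of (1.3) for $\varphi$ give
$$f=\sum_\nu\langle f,\sigma_\nu\rangle\,\tilde\sigma_\nu\qquad(f\in L^2) \tag{1.6}$$
with $\tilde\sigma_\nu=P_\nu\sigma_\nu$. This is the three-part decomposition of [6]. We call any Bessel family $\{\tilde\sigma_\nu\}$ satisfying (1.6) a **dual system**.

### 1.3. Main results

Let $A,\rho_1>0$. A set $B\subset[0,1]^2$ belongs to $STAR^2(A,\rho_1)$ if it is a translate of $\{x:|x|\le\rho(\arg x)\}$, where $\rho$ is a $2\pi$-periodic $C^2$ function with
$$|\rho''|\le A,\qquad\rho_1\le\rho<1 .$$
Let $\mathcal G$ be the set of $g\in C^2(\mathbb R^2)$ supported in $[0,1]^2$ with $\|g\|_{C^2}\le1$. The class $\mathcal E^2(A,\rho_1)$ consists of the functions
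$$f=f_0+f_1\chi_B,\qquad f_0,f_1\in\mathcal G,\quad B\in STAR^2(A,\rho_1).$$

The parameter $\rho_1$ is not displayed in [6]. Positivity of $\rho$ is exactly what makes $\rho(\theta)(\cos\theta,\sin\theta)$ a regular curve. A uniform lower bound is used tacitly in [6, Sec. 2.1], where below a fixed scale the edge is taken to be a graph with bounded second derivative. Appendix A shows that the next theorem is false with a constant independent of $\rho_1$.

Denote by $|s(f)|_{(N)}$ the $N$-th largest of the numbers $|\langle f,\psi_\mu\rangle|$, $\mu\in M$.

**Theorem 1.1.** *Assume (1.1). Then, for all $N\ge2$,*
$$\sup_{f\in\mathcal E^2(A,\rho_1)}|s(f)|_{(N)}\le C\,N^{-3/2}(\log N)^{3/2}.$$

Given a dual system, let $f_N^S$ be the sum of the $N$ terms of (1.6) for which $|\langle f,\sigma_\nu\rangle|$ is largest.

**Theorem 1.2.** *Assume (1.1) and (1.5), and fix a dual system, for instance $\{P_\nu\sigma_\nu\}$. Then, for all $N\ge2$,*
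$$\sup_{f\in\mathcal E^2(A,\rho_1)}\|f-f_N^S\|_2^2\le C\,N^{-2}(\log N)^3,$$
*where $C$ also depends on the Bessel bound of the dual system.*

These are Theorems 1.1 and 1.2 of [6]. There the second one is written out for the first family only, with the projection $P$ onto the frequencies in $\mathcal D$ left implicit. We obtain that form as well.

### 1.4. Analysis of the shearlet coefficients

Only two properties of the edge will be used. For $\kappa\ge1$, call a closed set $\Omega\subset[-2,2]^2$ **$\kappa$-regular** if the following hold.

* **(R1)** $\partial\Omega$ is a closed $C^1$ curve of length at most $\kappa$, and its unit tangent $\tau$ is $\kappa$-Lipschitz with respect to arc length.
* **(R2)** For each $p\in\partial\Omega$, the tangent line at $p$ bounds a closed half-plane $H$ such that $\operatorname{dist}(x,\partial H)\le\kappa|x-p|^2$ for all $x\in\Omega\triangle H$.

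By Taylor's formula, the sets in $STAR^2(A,\rho_1)$ and the disc $\Omega_0=\{|x|\le2\}$ are $\kappa$-regular with $\kappa=\kappa(A,\rho_1)$; see Section 2.3. Since $f_0=f_0\chi_{\Omega_0}$, it is enough to study functions $g\chi_\Omega$ with $g\in\mathcal G$ and $\Omega$ $\kappa$-regular. We split their coefficients as
$$\langle g\chi_\Omega,\psi_\mu\rangle=e_\mu+a_\mu,\qquad e_\mu=\big\langle g\,(\chi_\Omega-\chi_\Omega(x_\mu)),\psi_\mu\big\rangle,\qquad a_\mu=\chi_\Omega(x_\mu)\,\langle g,\psi_\mu\rangle .$$
The next two results are proved in Section 2. In both, $\psi$ satisfies (1.1), $g\in\mathcal G$, and $\Omega$ is $\kappa$-regular.

**Theorem 1.3.** *For all $j\ge0$ and $\epsilon>0$, $\ \#\{\mu\in M_j:|e_\mu|>\epsilon\}\le C\epsilon^{-2/3}$.*

**Theorem 1.4.** *For all $j\ge0$ and $\epsilon>0$, $\ \#\{\mu\in M_j:|a_\mu|>\epsilon\}\le C\epsilon^{-2/3}$.*

*Proof of Theorem 1.1.* The coefficient $\langle f,\psi_\mu\rangle$ is a sum of four terms, two from $f_0\chi_{\Omega_0}$ and two from $f_1\chi_B$. If its modulus exceeds $\epsilon$, then one of the four has modulus above $\epsilon/4$. By Theorems 1.3 and 1.4, each scale therefore has at most $C\epsilon^{-2/3}$ such coefficients. Since $|\langle f,\psi_\mu\rangle|\le2\|\psi\|_1\,2^{-3j/2}$, at most $C\log(2+1/\epsilon)$ scales have any. Thus
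$$\#\{\mu\in M:|\langle f,\psi_\mu\rangle|>\epsilon\}\le C\epsilon^{-2/3}\log(2+1/\epsilon). \tag{1.7}$$
For $\epsilon=KN^{-3/2}(\log N)^{3/2}$ with $K\ge1$, the right side is at most $CK^{-2/3}N$. This is less than $N$ when $K$ is a large constant. □

*Proof of Theorem 1.2.* The class $\mathcal E^2(A,\rho_1)$ is invariant under exchanging $x_1$ and $x_2$, so (1.7) holds for the mirror images too. It also holds for the translates of $\varphi$, because $|\langle f,\varphi(\cdot-k)\rangle|\le C(1+|k|)^{-3}$. Hence the bound of Theorem 1.1 holds for the complete system. By (1.6) and the Bessel property,
$$\|f-f_N^S\|_2^2\le C\sum_{m>N}m^{-3}(\log m)^3\le C\,N^{-2}(\log N)^3. \qquad\square$$

The same estimate applies to the expansion $Pf=\sum_{\mu\in M}\langle f,\psi_\mu\rangle P\psi_\mu$. If $I_N\subset M$ indexes its $N$ largest coefficients, we get
$$\Big\|P\Big(f-\sum_{\mu\in I_N}\langle f,\psi_\mu\rangle\psi_\mu\Big)\Big\|_2^2\le C\,N^{-2}(\log N)^3,$$
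which is the one-family form mentioned above.

## 2. Proofs

### 2.1. Proof of Theorem 1.3

For $\mu=(j,\ell,k)$, choose a point $p_\mu\in\partial\Omega$ that minimizes $|Tp-k|$, and set
$$d_\mu=|Tp_\mu-k|,\qquad v_\mu=|T\tau(p_\mu)|/R .$$
Thus $d_\mu$ measures the distance from the shearlet to the edge, and $v_\mu$ measures their misalignment. By (1.2), $v_\mu\ge\frac12$. We first bound $e_\mu$ in terms of these two numbers, and then count.

**Proposition 2.1.** *For every $\mu\in M_j$,*
$$|e_\mu|\le C\,R^{-3/2}\big[v_\mu(1+d_\mu)^2\big]^{-3}.$$

*Proof.* Write $p=p_\mu$, $d=d_\mu$, $\tau=\tau(p)$ and $w=T\tau$, so that $|w|=Rv_\mu$. Let $H$ be the half-plane given by (R2) at $p$, and put
$$u_1=\chi_\Omega-\chi_H,\qquad u_2=\chi_H-\chi_\Omega(x_\mu).$$
Then $e_\mu=R^{3/2}(J_1+J_2)$, where $J_i=\int g(x)\,u_i(x)\,\overline{\psi(Tx-k)}\,dx$. We must show that
$$|J_i|\le C(1+d)^{-6}|w|^{-3},\qquad i=1,2. \tag{2.1}$$

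(i) *Both $u_1$ and $u_2$ vanish on the ellipse $E=\{x:|Tx-k|<d\}$.* We may assume $d>0$. The ellipse does not meet $\partial\Omega$, so $\chi_\Omega=\chi_\Omega(x_\mu)$ on $E$. By minimality, $Tp-k$ is orthogonal to $T\tau$. Hence the line $\partial H$ is tangent to $E$ at $p$, and $\chi_H$ is also constant on $E$. If the two constants were different, the open segment from $p$ to $x_\mu$ would lie in $\Omega\triangle H$. This segment is transversal to $\partial H$, so its points near $p$ would violate (R2).

Outside $E$ we have $|Tx-k|\ge d$, and hence $|T(x-p)|\le|Tx-k|+d\le2|Tx-k|$. So any function $\eta$ with $|\eta(y)|\le C(1+|y|)^{-14}$, and $\psi$ in particular, satisfies
$$|u_i(x)\,\eta(Tx-k)|\le C(1+d)^{-6}\big(1+|T(x-p)|\big)^{-8},\qquad i=1,2. \tag{2.2}$$

(ii) *The region between the edge and its tangent.* Write $z=x-p=s\tau+tn$, where $n$ is a unit normal at $p$. By (R2), $u_1(x)=0$ unless $z$ lies in $S=\{z:|t|\le\kappa|z|^2\}$. For $z\in S$, the identity $sw=Tz-t\,Tn$ and (1.2) give
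$$|w||z|\le|sw|+|t||w|\le|Tz|+4R^2|t|\le|Tz|+4\kappa R^2|z|^2\le|Tz|+16\kappa|Tz|^2. \tag{2.3}$$
Hence $1+|w||z|\le C(1+|Tz|)^2$ on $S$. The circle $|z|=r$ meets $S$ where the angle $\theta$ between $z$ and $\tau$ obeys $|\sin\theta|\le\kappa r$. This part of the circle has length at most $2\pi\kappa r^2$. By (2.2), in polar coordinates,
$$|J_1|\le C(1+d)^{-6}\int_0^\infty\frac{r^2\,dr}{(1+|w|r)^4}\le C(1+d)^{-6}|w|^{-3}.$$

(iii) *The half-plane.* Since $\det T=R^3$, the right side of (2.2) has integral $C(1+d)^{-6}R^{-3}$. If $|w|\le2R$, this already proves (2.1) for $J_2$.

Suppose that $|w|>2R$, and let $\omega=w/|w|$. As $|w_2|=R|\tau_2|\le R$, we have $|\omega_2|\le\frac12$, and so $|\omega_1|-|\omega_2|\ge\frac13$. Thus $|\xi\omega|\ge\frac1{48}$ on $W$. Define $\eta$ by
$$\hat\eta(\xi)=\hat\psi(\xi)/(2\pi i\,\xi\omega)^2 .$$
Then $\hat\eta$ is supported in $W$, and its derivatives are bounded independently of $\omega$. So (2.2) applies to $\eta$. Also $(\omega\cdot\nabla)^2\eta=\psi$, which means that
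$$\psi(Tx-k)=|w|^{-2}\,\partial_\tau^2\big[\eta(Tx-k)\big].$$
The function $u_2$ is constant on each line parallel to $\tau$. Integrating by parts twice along these lines, we get
$$|J_2|=|w|^{-2}\Big|\int(\partial_\tau^2g)(x)\,u_2(x)\,\overline{\eta(Tx-k)}\,dx\Big|\le C(1+d)^{-6}|w|^{-2}R^{-3}.$$
Since $|w|\le2R^2\le2R^3$, this proves (2.1). □

**Proposition 2.2.** *For all $j\ge0$ and $V>0$,*
$$\#\{\mu\in M_j:\ v_\mu(1+d_\mu)^2\le V\}\le C\,R\,V^2 .$$

*Proof.* The set is empty unless $V\ge\frac12$. Cut $\partial\Omega$ into at most $CR$ arcs of length at most $1/(8\kappa R)$. It suffices to show that each arc $I$ contains $p_\mu$ for at most $CV^2$ of the indices being counted.

Let $\tau^0$ be the tangent at some point of $I$, and let $\lambda_\ell=|T_{j,\ell}\,\tau^0|/R\ge\frac12$. For $p\in I$, (R1) and (1.2) give $|T\tau(p)-T\tau^0|\le R/4$. Therefore
$$\lambda_\ell/2\le|T\tau(p)|/R\le2\lambda_\ell\qquad(p\in I), \tag{2.4}$$
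and the indices in question satisfy
$$\lambda_\ell(1+d_\mu)^2\le2V. \tag{2.5}$$

*There are at most $CV$ shears.* The first coordinate of $T\tau^0/R$ is $R\tau^0_1+\ell\tau^0_2$, so (2.5) implies $|R\tau^0_1+\ell\tau^0_2|\le2V$. If $|\tau_2^0|\ge\frac12$, this leaves at most $8V+1$ values of $\ell$. Otherwise $|R\tau^0_1+\ell\tau^0_2|\ge R/3$. Then $R\le6V$, and there are only $2R+1\le12V+1$ shears in all.

*For each of these there are at most $CV$ translations.* By (2.4), the curve $T(I)$ has length at most $\lambda_\ell$, so it can be covered by at most $3\lambda_\ell$ unit discs. The point $k$ lies within $d_\mu$ of $T(I)$. By (2.5), it lies within $r=(2V/\lambda_\ell)^{1/2}\ge1$ of the center of one of the discs. A disc of radius $r\ge1$ contains at most $9r^2$ lattice points, so there are at most $27\lambda_\ell r^2=54V$ choices of $k$. □

*Proof of Theorem 1.3.* By Proposition 2.1, $|e_\mu|>\epsilon$ implies $v_\mu(1+d_\mu)^2\le V$ with $V=CR^{-1/2}\epsilon^{-1/3}$. By Proposition 2.2, this happens for at most $CRV^2=C\epsilon^{-2/3}$ indices. □

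### 2.2. Proof of Theorem 1.4

If $a_\mu\ne0$, then $k\in T([-2,2]^2)$, so $|k_1|\le4R^2$ and $|k_2|\le2R$. As there are $2R+1$ shears, at most $CR^4$ of the $a_\mu$, $\mu\in M_j$, are nonzero. On the other hand, by (1.3), (1.4) and Plancherel's identity,
$$\sum_{\mu\in M_j}|a_\mu|^2\le C\int_{|\xi_1|\ge R^2/16}|\hat g(\xi)|^2\,d\xi\le CR^{-8}\|\partial_1^2g\|_2^2\le CR^{-8}.$$
Hence the number of $\mu\in M_j$ with $|a_\mu|>\epsilon$ is at most
$$C\min\{R^4,\ R^{-8}\epsilon^{-2}\}\le C\,(R^4)^{2/3}(R^{-8}\epsilon^{-2})^{1/3}=C\epsilon^{-2/3}.\qquad\square$$

### 2.3. Regularity of star-shaped sets

It remains to check (R1) and (R2), both of which are invariant under translation. Let $\Omega=\{|x|\le\rho(\arg x)\}$ with $\rho_1\le\rho\le2$ and $|\rho''|\le A$. This covers $\Omega_0$ as well. By periodicity, $|\rho'|\le2\pi A$. The curve $\beta(\theta)=\rho(\theta)(\cos\theta,\sin\theta)$ thus has $\rho_1\le|\beta'|\le C$ and $|\beta''|\le C$. Its length and curvature are therefore bounded, which is (R1).

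For (R2), let $\Phi(x)=|x|-\rho(\arg x)$. Then $|\nabla\Phi|\ge1$, and the second derivatives of $\Phi$ are bounded on $\{|x|\ge\rho_1/2\}$. For $p\in\partial\Omega$, put $L(x)=\nabla\Phi(p)\cdot(x-p)$ and $H=\{L\le0\}$. If $x\in\Omega\triangle H$ and $|x-p|\le\rho_1/2$, then exactly one of $\Phi(x)$ and $L(x)$ is positive. By Taylor's formula,
$$\operatorname{dist}(x,\partial H)\le|L(x)|\le|\Phi(x)-L(x)|\le C|x-p|^2 .$$
If $|x-p|>\rho_1/2$, then $\operatorname{dist}(x,\partial H)\le|x-p|\le2\rho_1^{-1}|x-p|^2$. This completes the proofs of Theorems 1.1 and 1.2. □

### 2.4. Additional remarks

* Star-shapedness was used only in Section 2.3. Both theorems hold for every $\kappa$-regular set $B$, with constants depending on $\kappa$ in place of $A$ and $\rho_1$.
* The proof uses only fourteen derivatives of $\hat\psi$. We have not tried to lower this number, nor to treat edges with corners. Both extensions are mentioned in the closing remarks of [6].
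* We do not claim that the power of the logarithm is sharp. A smaller power is given in [10] for compactly supported systems.

## Appendix A. The lower bound on the radius

This appendix is not needed for the proofs above. It shows that the dependence on $\rho_1$ in Theorem 1.1 is unavoidable.

**Proposition A.1.** *Let $A>0$, and let $\psi\ne0$ satisfy (1.1). There is $c>0$ such that, for arbitrarily large $N$, some $f\in\bigcup_{\rho_1>0}\mathcal E^2(A,\rho_1)$ has $|s(f)|_{(N)}\ge cN^{-5/4}$.*

*Proof.* By Parseval's identity on $[-\frac12,\frac12]^2$, we have $\sum_k|\psi(y-k)|^2=\|\psi\|_2^2$ for every $y$. Since $\psi$ decays rapidly, there are $c_0,C_0>0$ such that every $y$ admits a $k\in\mathbb Z^2$ with
$$|y-k|\le C_0,\qquad|\psi(y-k)|\ge c_0. \tag{A.1}$$

Fix a nonzero $C^2$ function $b$ supported in $[-1,1]$, with $0\le b\le1$ and $|b''|\le A$. Let $\delta\in(0,\frac12)$ be a small constant and $K\ge1$ a large constant, both chosen below. For large $R=2^j$, set
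$$\theta_i=\frac\pi2+\frac{iK}R\quad\Big(|i|\le\frac R{4K}\Big),\qquad\rho(\theta)=\frac1R+\frac{\delta^2}{R^2}\sum_ib\Big(\frac{R(\theta-\theta_i)}\delta\Big)\quad(0\le\theta\le2\pi).$$
The summands have disjoint supports, so $|\rho''|\le A$. Let $B$ be the set with radius function $\rho$ about $x^0=(\frac12,\frac12)$, and let $B'$ be the concentric disc of radius $1/R$.

The set $B\setminus B'$ consists of congruent teeth $U_i$ of area $\alpha\ge\delta^3R^{-4}\int b$. The tooth $U_i$ lies within $2\delta R^{-2}$ of the point $z_i=x^0+R^{-1}(\cos\theta_i,\sin\theta_i)$. So $T(U_i)$ lies within $4\delta$ of $Tz_i$, for every $|\ell|\le R$.

The chord $z_i-z_{i'}$ has length at least $\frac2\pi K|i-i'|R^{-2}$, and it makes an angle of at most $\frac14$ with the $x_1$-axis. The first coordinate of its image under $T$ then shows that
$$|Tz_i-Tz_{i'}|\ge K|i-i'|/3 .$$

For each $i$ and $\ell$, choose $k$ by (A.1) with $y=Tz_i$. If $4\delta\|\nabla\psi\|_\infty\le c_0/2$, then
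$$\Big|\int_{U_i}\psi(Tx-k)\,dx\Big|\ge c_0\alpha/2 .$$
If $K$ is large, the other teeth contribute at most $C\alpha\sum_{m\ge1}(Km)^{-2}\le c_0\alpha/4$, and different $i$ give different $k$. Hence at least $c_1R^2$ coefficients of $\chi_{B\setminus B'}$ have modulus at least $c_0\alpha R^{3/2}/4\ge c_1R^{-5/2}$, where $c_1>0$ is independent of $R$.

Finally, fix $g\in\mathcal G$ equal to a constant $\gamma>0$ near $x^0$. For large $R$, both $g\chi_B$ and $g\chi_{B'}$ belong to $\mathcal E^2(A,1/R)$, and their difference is $\gamma\chi_{B\setminus B'}$. So one of them has at least $c_1R^2/2$ coefficients of modulus at least $\gamma c_1R^{-5/2}/2$. Take $N=\lceil c_1R^2/2\rceil$. □
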